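\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Otil}{\tilde{\mathcal{O}}}
\newcommand{\TS}{\mathrm{TS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Thompson Sampling Has Near-Optimal Squared Regret\\ in Every Time-Varying Gaussian Process Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit optimization of a reward function that varies with time according to an arbitrary spatio-temporal Gaussian process. Known regret bounds depend on the maximum information gain, and do not say how far an algorithm is from the best one for the given kernel. We prove that, for every prior, the cumulative squared regret of Thompson sampling matches that of the best algorithm, up to logarithmic factors in the regret and in the noise variance. Its ordinary regret per round is then at most the square root of the optimum, in the same sense. In the Markov model of Bogunovic, Scarlett and Cevher, it follows that for every H\"older continuous kernel, Thompson sampling attains the optimal exponent of the drift rate for the root-mean-square regret, and at least half of the optimal exponent for the mean regret. We also show that no efficient algorithm has the same universal optimality for the ordinary regret: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each one loses a polynomial factor on some spatio-temporal prior.
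\end{abstract}

\section{Introduction}

In many applications of Bayesian optimization, the function being optimized changes while it is being sampled. An algorithm must then keep exploring in order to replace what has become stale. Bogunovic, Scarlett and Cevher \cite{Bog16} modeled this with a Gaussian process (GP) that drifts at rate $\epsilon$. They asked for the largest $\alpha$ such that regret $\Otil(T\epsilon^{\alpha})$ is achievable over $T$ rounds.

The answer depends on the kernel, and it changes again with the temporal dynamics. In practice the kernel is often an empirical covariance matrix, as in the sensor experiments of \cite{Bog16}, so no list of rates for particular kernels can settle the matter. One would like a single algorithm that does about as well as is possible for whichever prior it is given. This is a demanding requirement. The optimal algorithm solves a restless bandit problem with correlated arms, and it may collect information long before that information is needed.

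In this paper, we show that Thompson sampling meets the requirement when regret is measured in mean square, although it never looks ahead.

\textbf{Related Work:}
The analysis of TV-GP-UCB in \cite{Bog16}, like those of its predecessors \cite{Sri12,Kra11}, bounds the sum of the squared regrets by a maximum information gain and then applies the Cauchy--Schwarz inequality. If the static information gain grows as $N^c$, it gives the exponent $\frac12\frac{1-c}{3-c}$. Mandl and Kekkonen \cite{Man26} improved this to $\frac{1-c}{4-c}$, which is $1/4$ for the squared exponential kernel. Bardou and Thiran \cite{Bar25} studied general stationary temporal kernels, and gave conditions for the regret to be linear or sublinear. In the static setting, Iwazaki \cite{Iwa25} sharpened the analysis for smooth kernels by using the information gain of the points actually sampled. These works do not bound the regret of an algorithm in terms of the optimal regret for a general kernel.

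Thompson sampling \cite{Tho33} was analyzed for GP priors by Russo and Van Roy \cite{Rus14}. Min and Russo \cite{Min23} bounded its regret in non-stationary problems using the entropy rate of the optimal action, together with an information ratio that generally grows with the number of arms or the dimension. Liu, Kuang and Van Roy \cite{Liu22} showed that in non-stationary Bernoulli bandits it can be almost the worst possible algorithm.

Qu, Namkoong and Zeevi \cite{Qu25} proposed cumulative squared regret as the objective through which to understand Thompson sampling. In time-invariant bandits, they showed that it has the same variational form as the optimal policy for that objective. They square the conditional mean of the regret, whereas we use its second moment, and we prove an approximation guarantee.

Restless bandits are hard to solve exactly \cite{Pap99}. Constant-factor approximations of the \emph{reward} are known for certain classes with independent arms \cite{Guh10}, but these say little about the regret when it is small.

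\textbf{Contributions:}
Our main result, Theorem \ref{thm:main}, compares Thompson sampling with the optimal algorithm for an arbitrary spatio-temporal GP. It assumes no stationarity, separability or eigenvalue decay. The proof also yields Theorem \ref{thm:obs}, which replaces the maximum information gain by the information that any one good method uses to follow the maximizer. In the Markov model, we deduce that Thompson sampling has the optimal root-mean-square exponent for every H\"older kernel, and we double the exponents obtained in \cite{Bog16}. Finally, Theorem \ref{thm:hard} rules out an efficient counterpart of the main result for the ordinary regret. All of our bounds are in expectation, and we report no experiments.

\section{Problem Statement}

Let $D\subset\mathbb{R}^d$ be compact, possibly finite. In round $t$, an algorithm chooses $x_t\in D$ using its past observations and private randomness. It then observes $y_t=f_t(x_t)+z_t$, where the $z_t\sim\Nd(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$.

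\textbf{Model for the Reward Functions:}
The values $f_t(x)$ are jointly Gaussian, with known mean $m_t(x)$ and known covariance $\tilde k((x,t),(x',t'))$. We assume only that each $f_t$ is continuous and that $\Var f_t(x)\le1$.

The \emph{Markov model} of \cite{Bog16} is the special case
\begin{equation}
f_1=g_1,\qquad f_{t+1}=\sqrt{1-\epsilon}\,f_t+\sqrt{\epsilon}\,g_{t+1}, \label{eq:markov}
\end{equation}
with independent $g_t\sim\GP(0,k)$. The general model also includes periodic and non-separable dynamics, sudden changes at known times, and contextual GP bandits \cite{Kra11} with any fixed sequence of contexts.

\textbf{Regret:}
With $r_t=\max_{x\in D}f_t(x)-f_t(x_t)$, the cumulative regret and the cumulative squared regret are
\[
R_T=\sum_{t=1}^T r_t,\qquad Q_T=\sum_{t=1}^T r_t^2 .
\]
They satisfy $\E[R_T]\le\sqrt{T\,\E[Q_T]}$. As noted above, $Q_T$ is the quantity that the usual upper confidence bound analysis controls. Our benchmarks are
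\[
R_T^*(s^2)=\inf\E[R_T],\qquad Q_T^*(s^2)=\inf\E\sum_{t=1}^T\min\{r_t,1\}^2 .
\]
The infima are over all algorithms for the same prior with noise variance $s^2$, with no limit on computation. Both are non-decreasing in $s^2$, since an algorithm can add noise to its observations. The truncation only makes $Q_T^*$ harder to compete with, and it gives $Q_T^*\le R_T^*$.

\textbf{Limitations of TV-GP-UCB:}
With its prescribed confidence width, TV-GP-UCB can be very far from these benchmarks. Let $D=\{0,\dotsc,T\}$ and $f_t(0)=0$. Let the other arms evolve independently according to \eqref{eq:markov}, with unit variance and any $\epsilon$, shifted by the mean $-b$ with $b=2\sqrt{\log T}$. Always playing $0$ gives $\E[R_T]\le T^2e^{-b^2/2}=1$.

On the other hand, the finite-domain choice $\beta_t=2\log(|D|\pi^2t^2/(6\delta))$ of \cite{Sri12} exceeds $b^2$ once $t\ge\sqrt T$. From then on, an unplayed arm always has a positive index, so arm $0$ is never chosen. The expected regret in each such round is at least $b-\sqrt{2\log T}$, and hence $\E[R_T]=\Omega(T)$.

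\section{Algorithm}

Let $\mathbf{K}_t$ be the prior covariance matrix of $(f_s(x_s))_{s<t}$, and let $\mathbf{k}_t(x)$ contain their covariances with $f_t(x)$. Given the observations before round $t$, the function $f_t$ is a GP with mean and covariance
\begin{align}
\mu_t(x)&=m_t(x)+\mathbf{k}_t(x)^\top(\mathbf{K}_t+\sigma^2\mathbf{I})^{-1}\big(y_s-m_s(x_s)\big)_{s<t},\label{eq:mean}\\
\Sigma_t(x,x')&=\tilde k((x,t),(x',t))-\mathbf{k}_t(x)^\top(\mathbf{K}_t+\sigma^2\mathbf{I})^{-1}\mathbf{k}_t(x').\label{eq:cov}
\end{align}
Algorithm \ref{alg} is ordinary Thompson sampling with this posterior, run on a set $D_0\subseteq D$ of $n$ points. It has no exploration parameter, and uses no knowledge of the prior beyond the current round.

\begin{algorithm}[ht]
\caption{Time-Varying GP Thompson Sampling (TV-GP-TS)}\label{alg}
\begin{algorithmic}[1]
\Require Finite set $D_0\subseteq D$, GP prior $(m,\tilde k)$, noise variance $\sigma^2$
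\For{$t=1,2,\dotsc$}
\State Draw $\tilde f_t\sim\Nd(\mu_t,\Sigma_t)$ on $D_0$, using \eqref{eq:mean}--\eqref{eq:cov}
\State Play $x_t=\argmax_{x\in D_0}\tilde f_t(x)$, with ties broken in a fixed order, and observe $y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Computational Complexity:}
Round $t$ takes $\Ord((n+t)^3)$ operations. In the Markov model the posterior obeys a Kalman recursion, and the cost is $\Ord(n^3)$ per round.

\section{Theoretical Bounds}

We state the results in this section and prove them in the supplementary material.

\subsection{Preliminary Definitions and Results}

\textbf{Discretization:}
The cost of restricting to $D_0$ is
\[
\eta_T=\sum_{t=1}^T\E\Big[\big(\max_Df_t-\max_{D_0}f_t\big)^2\Big],
\]
which is zero if $D$ is finite and $D_0=D$. In the Markov model, write $d_k(x,x')^2=\Var(g_1(x)-g_1(x'))$. We call $k$ \emph{H\"older} if $d_k(x,x')=\Ord(\|x-x'\|^{a})$ for some $a>0$. This includes the squared exponential kernel, all Mat\'ern kernels, and all kernels on finite domains. For H\"older kernels, Dudley's entropy bound and Gaussian concentration \cite{Adl07} give $\eta_T\le T\eta$ for a net of size $n=\eta^{-\Ord(1)}$ as $\eta\to0$.

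\textbf{Observers and Their Information Gain:}
The following device is used only in the analysis. An \emph{observer} sees the points and observations of TV-GP-TS, but cannot influence them. Before each round it may adaptively make a bounded number of \emph{probes}. Probe $j$ measures any finite linear combination of the values $f_s(x)$, with independent $\Nd(0,\tau_j^2)$ noise and $\tau_j>0$. The observer then names a point $b_t\in D$, before $x_t$ is drawn.

Let $u_j^2$ be the posterior variance of the $j$-th probed quantity just before it is measured. The observer's loss and information gain are
\[
\Lambda_T=\sum_{t=1}^T\min\big\{\max_Df_t-f_t(b_t),\,1\big\}^2,\qquad
I_T=\frac12\sum_j\log\big(1+u_j^2/\tau_j^2\big).
\]

\textbf{Computational Lower Bound:}
The first result explains why a guarantee for all priors should not be sought in terms of $R_T$ itself.

\begin{thm}\label{thm:hard}
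There is a constant $c_0>0$ for which the following holds, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm, given tables of $m$ and $\tilde k$, achieves
\[
\E[R_T]\le T^{c_0}\big(R_T^*(T^{c_0})+1\big)
\]
on all instances with $|D|\le T$ and $\sigma^2=1$.
\end{thm}

Thus a polynomial factor is lost even against a competitor whose observations are polynomially noisier. The hard instances are general spatio-temporal priors. We do not prove hardness within the Markov model.

\subsection{Main Results}

\textbf{General Regret Bounds:}
In the next two theorems, $C$ is an absolute constant, $\ell$ is any number with $\ell\ge\log(en)$, and $\mathcal{E}=\ell^2\eta_T+Te^{-\ell}$. On a finite domain with $D_0=D$, the choice $\ell=\log(enT)$ gives $\mathcal{E}\le1$.

\begin{thm}\label{thm:main}
For every spatio-temporal GP prior with variance at most one, TV-GP-TS satisfies
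\begin{equation}
\E[Q_T]\le C\big(\ell^2\,Q_T^*(\bar\sigma^2)+\mathcal{E}\big),\qquad\text{where }\bar\sigma^2=C\ell^4(1+\sigma^2).\label{eq:main}
\end{equation}
Consequently, $\E[R_T]\le\sqrt{CT\big(\ell^2R_T^*(\bar\sigma^2)+\mathcal{E}\big)}$.
\end{thm}

The larger noise variance of the benchmark is a form of resource augmentation in the sense of \cite{Sle85}. Read from right to left, \eqref{eq:main} is an algorithm-independent lower bound for every kernel, which can be evaluated by simulating Algorithm \ref{alg}.

\begin{thm}\label{thm:obs}
For every such prior and every observer, TV-GP-TS satisfies
\[
\E[Q_T]\le C\big(\ell^2\,\E[\Lambda_T]+\ell^5(1+\sigma^2)\,\E[I_T]+\mathcal{E}\big).
\]
\end{thm}

An observer whose probes run TV-GP-UCB recovers the usual bound in terms of the maximum information gain, up to logarithmic factors. However, the theorem allows us to \emph{minimize} over observers. The minimum is tight up to logarithmic factors and $\mathcal{E}$, because an observer may make no probes and name a fresh Thompson sample.

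Both theorems rest on a single-round inequality, Lemma \ref{lem:key}. It says that an observer cannot do much better than TV-GP-TS unless it has a smaller posterior variance at the point that TV-GP-TS is about to draw. This is not obvious, since the observer probes adaptively and might hope to study only the true maximizer. Sampling that point uses up part of the observer's advantage, and the total advantage is at most $I_T$.

To obtain Theorem \ref{thm:main}, the observer simulates a competing algorithm. It reuses $y_t$ and probes only the difference $f_t(b_t)-f_t(x_t)$. The same lemma bounds the information in this probe, and the information term cancels.

\textbf{Optimal Exponents in the Markov Model:}
Fix a H\"older kernel $k$ with $M:=\E\max_Dg_1>0$, and fix $\sigma$. (If $M=0$, all algorithms have zero regret.) For $p\in\{1,2\}$, let
\[
\psi_p^*(\epsilon)=\limsup_{T\to\infty}\,\inf\Big(\frac1T\sum_{t=1}^T\E[r_t^p]\Big)^{1/p},\qquad
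\alpha_p^*=\liminf_{\epsilon\to0}\frac{\log\psi_p^*(\epsilon)}{\log\epsilon},
\]
with the infimum over all algorithms. Define $\psi_p^{\TS}$ and $\alpha_p^{\TS}$ in the same way for TV-GP-TS, run on a net with $n=\epsilon^{-\Ord(1)}$ and $\eta_T\le T\epsilon$. In the next statement, both sides face the same noise and the same drift.

\begin{corr}\label{cor:exp}
For every such kernel,
\[
\alpha_2^{\TS}=\alpha_2^*\qquad\text{and}\qquad \tfrac12\alpha_1^*\le\alpha_2^*\le\alpha_1^{\TS}\le\alpha_1^*\le\tfrac12 .
\]
\end{corr}

\textbf{Applications to Specific Kernels:}
Explicit rates follow by designing an observer. Let $\gamma_N$ be the maximum information gain of $N$ samples from the static process $\GP(0,k)$ \cite{Sri12}. Here $\Otil$ hides powers of $\log T$ and constants depending on $k$, $D$ and $\sigma$.

\begin{corr}\label{cor:spec}
In the Markov model, let $k$ be H\"older with $\gamma_N=\Otil(N^c)$ and $0\le c<1$. On a net with $n=T^{\Ord(1)}$ and $\eta_T\le1$, TV-GP-TS satisfies
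\[
\E[R_T]=\Otil\Big(\max\big\{\sqrt{T^{1+c}},\ T\epsilon^{\frac{1-c}{3-c}}\big\}\Big).
\]
\end{corr}

For the squared exponential kernel, $c=0$ \cite{Sri12} and the exponent is $1/3$, compared with $1/6$ in \cite{Bog16} and $1/4$ in \cite{Man26}. For the Mat\'ern kernel with $\nu>2$, we may take $c=\frac{d}{2\nu+d}$ \cite{Vak21,Iwa25}. The exponent is then $\frac{\nu}{3\nu+d}$, compared with $\frac{2\nu}{8\nu+3d}$ in \cite{Man26}. We do not claim that these explicit rates are optimal. By Corollary \ref{cor:exp}, any better root-mean-square exponent, achieved by any algorithm, is also achieved by TV-GP-TS.

\section{Conclusion}

We have shown that planning ahead has little value in a time-varying GP bandit when regret is measured in mean square. Thompson sampling is optimal for every prior, up to logarithmic factors in the regret and the noise. For the ordinary regret, it is within a square root of the optimum per round, and coming within a small polynomial factor is computationally hard.

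Several questions remain. We do not know whether the increase in noise in Theorem \ref{thm:main} can be removed, or whether Theorem \ref{thm:hard} holds within the Markov model. It would also be of interest to find the largest fraction of $\alpha_1^*$ that an efficient algorithm can guarantee for all kernels.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Posterior Updates}\label{app:post}

We repeatedly use the following standard fact. Suppose that noisy linear measurements of $f$ are chosen using earlier measurements and independent randomness. Then the posterior is Gaussian, and is given by the same formulas as if the realized design had been fixed in advance. Indeed, the factors of the likelihood that describe the choices do not depend on $f$. In particular, additional measurements can only decrease the posterior covariance.

Fix an observer. Let $\cF_t$ be generated by $(x_s,y_s)_{s<t}$. Let $\cG_t\supseteq\cF_t$ contain everything the observer knows when it names $b_t$, including its private randomness. Given $\cF_t$, the point $x_t$ is independent of $(f,\cG_t)$ and has the law of $\argmax_{D_0}f_t$. Write $s_t^2(x)=\Var(f_t(x)\mid\cG_t)$.

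\begin{lemma}\label{lem:info}
Almost surely, $\sum_{t=1}^T\big(\Sigma_t(x_t,x_t)-s_t^2(x_t)\big)\le2(1+\sigma^2)I_T$.
\end{lemma}

\begin{proof}
Regard the realized design as fixed. Let $\mathbf{A}$ be the covariance matrix of $(y_1,\dotsc,y_T)$, and let $\mathbf{B}$ be that of these observations together with all the probes. Factoring into conditional variances in chronological order gives
\[
\det\mathbf{A}=\prod_t\big(\sigma^2+\Sigma_t(x_t,x_t)\big),\qquad
\det\mathbf{B}=\prod_t\big(\sigma^2+s_t^2(x_t)\big)\prod_j(\tau_j^2+u_j^2).
\]
The covariance of the probes given all the $y_t$ is at least $\mathrm{diag}(\tau_j^2)$, so $\det\mathbf{B}\ge\det\mathbf{A}\prod_j\tau_j^2$. Hence
\[
\sum_t\log\frac{\sigma^2+\Sigma_t(x_t,x_t)}{\sigma^2+s_t^2(x_t)}\le2I_T .
\]
The lemma follows from $\log\frac{\sigma^2+a}{\sigma^2+b}\ge\frac{a-b}{1+\sigma^2}$, which holds for $0\le b\le a\le1$.
\end{proof}

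\section{Analysis of TV-GP-TS (Theorems \ref{thm:main} and \ref{thm:obs})}

Throughout this section, $\lambda=\sqrt{8\ell}$ and $\delta=n^2e^{-\lambda^2/2}\le e^{-2\ell}$.

\subsection{Two Gaussian Inequalities}

In both lemmas below, the random index $J$ may depend arbitrarily on the Gaussian vector.

\begin{lemma}\label{lem:select}
Let $\{w_i\}$ be at most $n^2$ vectors of norm at most $2$, and let $\zeta$ be a standard Gaussian vector. Then $\E\langle w_J,\zeta\rangle^2\le\lambda^2\E\|w_J\|^2+8\delta$.
\end{lemma}

\begin{proof}
Write $\langle w_i,\zeta\rangle=\|w_i\|N_i$ with $N_i\sim\Nd(0,1)$. Then
\[
\langle w_J,\zeta\rangle^2\le\lambda^2\|w_J\|^2+4\sum_i(N_i^2-\lambda^2)_+,
\]
and $\E(N_i^2-\lambda^2)_+\le\int_{\lambda^2}^\infty e^{-s/2}ds=2e^{-\lambda^2/2}$.
\end{proof}

The next lemma says that a point with small regret cannot have a close rival whose relative value is very uncertain. Its proof is a translation argument for the anti-concentration of Gaussian maxima, a phenomenon established in \cite{Naz03,Che15}.

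\begin{lemma}\label{lem:anti}
Let $(Z_1,\dotsc,Z_n)$ be Gaussian with any mean and with standard deviations $s_a\le2$. Let $r=(\max_aZ_a)_+$. Then
\[
\E s_J^2\le20\lambda^2\,\E\min\{r,1\}^2+4\lambda^2\,\E\min\{(-Z_J)_+,1\}^2+4\delta .
\]
\end{lemma}

\begin{proof}
Let $G=\max\{s_a:Z_a\ge-s_a/(2\lambda)\}$, with $G=0$ if no index qualifies. We claim that for $y>0$,
\begin{equation}
\Pr(G\ge y)\le5\Pr\big(r\ge y/(2\lambda)\big)+\delta.\label{eq:tail}
\end{equation}
Consider only the indices with $s_a\ge y$; if there are none, the claim is trivial. Write $Z_a/s_a=c_a+\langle w_a,\zeta\rangle$, with unit vectors $w_a$ and standard Gaussian $\zeta$, and let $H$ be the largest of these ratios. Let $E_a$ be the set of $\zeta$ for which $a$ is the first index attaining $H$, $H\ge-1/(2\lambda)$, and $\langle w_a,\zeta\rangle\le\lambda$. Then $\Pr(G\ge y)\le\sum_a\Pr(E_a)+\delta$.

Translating $\zeta$ by $w_a/\lambda$ raises the $a$-th ratio by $1/\lambda$, and every other ratio by at most $1/\lambda$. On $E_a+w_a/\lambda$, the index $a$ is therefore still the first maximizer, and $H\ge1/(2\lambda)$. These translated sets are thus disjoint, and $r\ge y/(2\lambda)$ on each of them. For $\zeta\in E_a$, the translation multiplies the Gaussian density by at least $e^{-1-1/(2\lambda^2)}>1/5$. This proves \eqref{eq:tail}.

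Integrating \eqref{eq:tail} against $2y\,dy$ on $[0,2]$ gives $\E G^2\le20\lambda^2\E\min\{r,1\}^2+4\delta$. Finally, either $s_J\le G$ or $s_J\le\min\{2\lambda(-Z_J)_+,2\}$.
\end{proof}

\subsection{A Single Round}

\begin{lemma}\label{lem:key}
Let $\xi$ be a standard Gaussian vector. For $a=1,\dotsc,n$, let $F_a(\xi)=c_a+\langle v_a,\xi\rangle$ with $\|v_a\|\le1$. Let $F_*=\max_aF_a$, and let $p$ be the law of the first maximizing index.

Let $W$ be a random variable and $\cG$ a $\sigma$-field. Suppose that, given $\cG$, the pair $(\xi,W)$ is Gaussian, $\Var(W\mid\cG)\le1$, and the covariance $S$ of $\xi$ satisfies $0\prec S\preceq\mathbf{I}$. Define
\begin{align*}
\cQ&=\sum_ap_a\,\E(F_*-F_a)^2, & U&=\sum_ap_a\,\E\Var(F_a-W\mid\cG),\\
\kappa&=\E\min\{|F_*-W|,1\}^2, & q&=\sum_ap_a\,\E\big[v_a^\top(\mathbf{I}-S)v_a\big].
\end{align*}
Then, for an absolute constant $C_0$,
\[
\cQ+\lambda^2U\le C_0\big(\lambda^4\kappa+\lambda^{10}q+\lambda^8\delta\big).
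\]
\end{lemma}

\begin{proof}
Let $\bar\xi=\E[\xi\mid\cG]$ and $\xi'=S^{-1/2}(\xi-\bar\xi)$. Then $\xi'$ is standard Gaussian and independent of $\cG$. Let $\xi''$ be a further standard Gaussian vector, independent of everything else. Let $A$ and $B$ be the first maximizers of $F(\xi')$ and $F(\xi'')$, respectively. Thus $A$, $B$ and $\cG$ are independent, and both indices have law $p$. The idea is that when $q$ is small, $A$ is nearly optimal for $\xi$ even though it is independent of $\cG$.

Put $w=v_A-v_B$. Since $v_A$ and $v_B$ are i.i.d.\ and independent of $S$,
\begin{equation}
\E\big[w^\top(\mathbf{I}-S)w\big]\le2q.\label{eq:2q}
\end{equation}
Define
\[
X=F_*(\xi)-F_B(\xi),\qquad Y=F_A(\xi')-F_B(\xi').
\]
As $B$ is independent of both $\xi$ and $\xi'$, we have $\E X^2=\E Y^2=\cQ$.

\emph{Step 1: Bounding $\cQ$ by $U$ and $q$.}
The optimality of $A$ and $B$ gives
\[
0\le Y\le Y+F_B(\xi'')-F_A(\xi'')=\langle w,\xi'-\xi''\rangle .
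\]
By Lemma \ref{lem:select}, $\cQ\le2\lambda^2\E\|w\|^2+16\delta$. With $s_a^2=\Var(F_a-W\mid\cG)$, we have $w^\top Sw\le(s_A+s_B)^2$ and $\E s_A^2=\E s_B^2=U$. Together with \eqref{eq:2q}, this gives $\E\|w\|^2\le2q+4U$, and so
\begin{equation}
\cQ\le8\lambda^2U+4\lambda^2q+16\delta.\label{eq:s1}
\end{equation}

\emph{Step 2: Comparing $\xi$ with $\xi'$.}
Let
\[
Z=\langle w,\xi-\xi'\rangle=\langle w,\bar\xi\rangle-\langle(\mathbf{I}-S^{1/2})w,\xi'\rangle .
\]
The law of total covariance gives $\E[\bar\xi\bar\xi^\top]=\mathbf{I}-\E S$. Since $w$ is independent of $\cG$, the first term has second moment at most $2q$. For the second term, apply Lemma \ref{lem:select} conditionally on $\cG$, and use $(\mathbf{I}-S^{1/2})^2\preceq\mathbf{I}-S$. Its second moment is at most $2\lambda^2q+8\delta$. Hence
\begin{equation}
\E Z^2\le8\lambda^2q+16\delta.\label{eq:s2}
\end{equation}

\emph{Step 3: The index $A$ is nearly optimal for $\xi$.}
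Let $\Delta=F_*(\xi)-F_A(\xi)\ge0$, so that $X=Y+Z+\Delta$. Expanding $\E X^2=\E Y^2$ and using $Y\Delta\ge0$, we obtain
\[
\E(Z+\Delta)^2=-2\E[Y(Z+\Delta)]\le-2\E[YZ]\le2\sqrt{\cQ\,\E Z^2}.
\]
Therefore
\begin{equation}
\E\Delta^2\le4\sqrt{\cQ\,\E Z^2}+2\E Z^2.\label{eq:s3}
\end{equation}

\emph{Step 4: Bounding $U$.}
Apply Lemma \ref{lem:anti} conditionally on $\cG$, to the vector $(F_a(\xi)-W)_a$ and the index $J=A$. Since $(W-F_A(\xi))_+\le\Delta+|F_*(\xi)-W|$, we obtain
\begin{equation}
U\le28\lambda^2\kappa+8\lambda^2\E\Delta^2+4\delta.\label{eq:s4}
\end{equation}

Combining \eqref{eq:s1}, \eqref{eq:s3} and \eqref{eq:s4}, for an absolute constant $C'$,
\[
\cQ+\lambda^2U\le C'\Big(\lambda^4\kappa+\lambda^4\sqrt{\cQ\,\E Z^2}+\lambda^4\E Z^2+\lambda^2q+\lambda^2\delta\Big).
\]
We have $C'\lambda^4\sqrt{\cQ\,\E Z^2}\le\frac12\cQ+\frac12C'^2\lambda^8\E Z^2$. Moving the finite quantity $\frac12\cQ$ to the left and substituting \eqref{eq:s2} completes the proof.
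\end{proof}

\subsection{Proof of Theorem \ref{thm:obs}}

Condition on $\cF_t$, and write the restriction of $f_t$ to $D_0$ as $F(\xi)$, where $\xi$ is obtained by whitening it on the range of its covariance. Take $\cG=\cG_t$ and $W=f_t(b_t)$. The hypotheses of Lemma \ref{lem:key} hold by Section \ref{app:post}; in particular, $S\succ0$ because the probes are noisy and finite in number. Denote the resulting quantities by $\cQ_t,U_t,\kappa_t,q_t$.

Given $\cF_t$, the point $x_t$ has law $p$ and is independent of $(f,\cG_t)$. Hence
\[
\E\cQ_t=\E\big(\max_{D_0}f_t-f_t(x_t)\big)^2,\qquad \E q_t=\E\big[\Sigma_t(x_t,x_t)-s_t^2(x_t)\big].
\]
Moreover, $\max_{D_0}f_t-f_t(b_t)$ is the difference of two non-negative quantities: the regret of $b_t$ and the discretization error. Thus $\sum_t\E\kappa_t\le\E\Lambda_T+\eta_T$. Summing Lemma \ref{lem:key} over $t$ and applying Lemma \ref{lem:info}, we find that
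\begin{equation}
\sum_t\E\cQ_t+\lambda^2\sum_t\E U_t\le C_0\Big(\lambda^4(\E\Lambda_T+\eta_T)+2\lambda^{10}(1+\sigma^2)\E I_T+T\lambda^8\delta\Big).\label{eq:master}
\end{equation}
The theorem follows from $\E Q_T\le2\sum_t\E\cQ_t+2\eta_T$ and $\lambda^8\delta=\Ord(e^{-\ell})$.

\subsection{Proof of Theorem \ref{thm:main}}

Set $\tau^2=C_0\lambda^8(1+\sigma^2)$, and let $\pi$ be any algorithm for noise variance $\sigma^2+\tau^2$. The observer runs $\pi$ and names the point $b_t$ that $\pi$ chooses. After seeing $(x_t,y_t)$, it probes $f_t(b_t)-f_t(x_t)$ with noise $z_t'\sim\Nd(0,\tau^2)$. It passes to $\pi$ the sum of $y_t$ and the probe, which is
\[
f_t(b_t)+z_t+z_t'.
\]
Thus $\pi$ faces exactly the problem for which it was designed, and $\E\Lambda_T$ is its expected truncated squared regret.

The variance $u_t^2$ of this probe is at most $\Var(f_t(b_t)-f_t(x)\mid\cG_t)$, evaluated at $x=x_t$. By the conditional independence of $x_t$, we have $\E u_t^2\le\E U_t$, and so $2\E I_T\le\tau^{-2}\sum_t\E U_t$. The information term in \eqref{eq:master} is therefore at most $\lambda^2\sum_t\E U_t$, which is finite and also appears on the left. Cancelling it leaves
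\[
\sum_t\E\cQ_t\le C_0\big(\lambda^4(\E\Lambda_T+\eta_T)+T\lambda^8\delta\big).
\]
The left side does not depend on $\pi$. Taking the infimum over $\pi$, and using the monotonicity of $Q_T^*$ in the noise variance, gives \eqref{eq:main}. The bound on $\E R_T$ follows from Cauchy--Schwarz and $Q_T^*\le R_T^*$.

\section{Exponents in the Markov Model (Corollary \ref{cor:exp})}

\textbf{Exchanging noise for drift.}
Choose $\ell=\log(en/\epsilon)=\Theta(\log(1/\epsilon))$. Let $N=\lceil\bar\sigma^2/\sigma^2\rceil=\Ord(\ell^4)$, $a=\sqrt{1-\epsilon}$, and $\epsilon'=1-(1-\epsilon)^N\in[\epsilon,N\epsilon]$. Divide time into blocks of length $N$, and let $\bar f_i$ be the average of $f_t$ over block $i$. The covariance kernel of $\bar f_i$ is $c_1k$, and the cross-covariance of $\bar f_i$ and $\bar f_j$ for $i\ne j$ is $c_2a^{N|i-j|}k$, where
\[
c_1=\frac1{N^2}\sum_{s,t=1}^Na^{|t-s|}\le1\le c_2=\frac1{N^2}\sum_{s,t=1}^Na^{t-s}\le a^{-N}.
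\]
With independent $g_i'\sim\GP(0,k)$, the functions $h_i=(\bar f_i+\sqrt{c_2-c_1}\,g_i')/\sqrt{c_2}$ therefore follow \eqref{eq:markov} exactly, with parameter $\epsilon'$.

Any algorithm for $(\epsilon',\sigma^2)$ now gives one for $(\epsilon,\bar\sigma^2)$. Repeat its $i$-th choice $b_i$ throughout block $i$, average the observations, add $\sqrt{c_2-c_1}\,g_i'(b_i)$, and divide by $\sqrt{c_2}$. The result is $h_i(b_i)$ plus independent noise of variance at most $\sigma^2$, which we increase to exactly $\sigma^2$.

For $t$ in block $i$, the cross-covariance of $f_t$ and $h_i$ is a multiple of $k$ with coefficient at least $a^{3N/2}\ge1-N\epsilon$. Hence $f_t-h_i\sim\GP(0,\varsigma k)$ with $\varsigma\le2N\epsilon$. The regret of $b_i$ for $f_t$ exceeds its regret for $h_i$ by at most $2\|f_t-h_i\|_\infty$, whose second moment is $\Ord(N\epsilon)$. Theorem \ref{thm:main} and the inequality $\min\{r,1\}^2\le\min\{r^2,r\}$ now give
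\[
\psi_2^{\TS}(\epsilon)^2=\Ord\Big(\ell^2\min\big\{\psi_2^*(\epsilon')^2,\psi_1^*(\epsilon')\big\}+\ell^6\epsilon\Big).
\]
Since $\log\epsilon'/\log\epsilon\to1$,
\begin{equation}
\alpha_2^{\TS}\ge\min\big\{\max\{\alpha_2^*,\tfrac12\alpha_1^*\},\tfrac12\big\}.\label{eq:exp}
\end{equation}

\textbf{The bound $\alpha_1^*\le1/2$.}
We reduce to a scalar prediction problem, as in \cite{Bar25}. Suppose that the algorithm is shown the entire functions $f_s+\sigma g_s'$ for $s<t$. It can reproduce its own observations in law, by evaluating these at $x_s$ and adding noise of variance $\sigma^2(1-k(x_s,x_s))$.

By separability, the conditional mean of $f_t$ given these functions has law $\GP(0,(1-v_t)k)$, where $v_t$ obeys the scalar Kalman recursion
\[
v_1=1,\qquad v_{t+1}=\epsilon+(1-\epsilon)\frac{v_t\sigma^2}{v_t+\sigma^2}.
\]
The recursion is increasing in $v_t$, and it maps $v=\frac12\min\{\sigma,1\}\sqrt\epsilon$ to at least $v+\epsilon-\epsilon v-v^2/\sigma^2\ge v$. Thus $v_t\ge v$ for all $t$. Every algorithm has $\E r_t\ge(1-\sqrt{1-v})M\ge vM/2$, which gives $\alpha_1^*\le1/2$.

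By definition and Jensen's inequality, $\alpha_2^{\TS}\le\alpha_2^*\le\alpha_1^*$ and $\alpha_2^{\TS}\le\alpha_1^{\TS}\le\alpha_1^*$. Together with \eqref{eq:exp}, these prove the corollary.

\section{Applications to Specific Kernels (Corollary \ref{cor:spec})}

Take $\ell=\log(enT)$ and $\lambda=\sqrt{8\ell}$, so that $n^2e^{-\lambda^2/2}\le1/T$. Let $N$ be the largest power of two not exceeding $\min\{T,\epsilon^{-2/(3-c)}\}$. We may assume $\epsilon N\le1/2$, since otherwise $\epsilon$ is bounded below and the claim is trivial. We construct an observer that probes more often when the maximizer has a close rival.

\textbf{Snapshots.}
Select $N$ points of $D_0$ in advance, by repeatedly maximizing the static posterior variance. By \cite[Lemmas 5.3 and 5.4]{Sri12}, the final variance on $D_0$ is at most $2\gamma_N/(N\log(1+\sigma^{-2}))$. A \emph{snapshot} of $f_s$ probes it at these points with noise variance $\sigma^2$, and contributes at most $\gamma_N$ to $I_T$.

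Let $\hat f$ be the posterior mean computed from the snapshot alone, let $b$ be its maximizer on $D_0$, and let $\zeta=\max_{D_0}|\hat f-f_s|$. There is a deterministic $y=\Otil(N^{(c-1)/2})$ with $Ny^2\ge\max\{\gamma_N,1\}$ and $\Pr(\zeta>y)\le1/T$.

\textbf{The observer.}
Divide time into blocks of length $N$, and treat each recursively. For a dyadic interval of length $L$ starting at $s$, take a snapshot of $f_s$ and compute
\[
\hat H=\max_{x\in D_0}\big\{\hat f(x)-\hat f(b)+\beta\,d_k(x,b)\big\},\qquad\beta=2\lambda\sqrt{\epsilon L}.
\]
If $L>1$ and $\hat H>y_L:=8y\sqrt{N/L}$, split the interval into two halves. Otherwise, name $b$ throughout the interval. For the analysis, we define these quantities for every dyadic interval, whether or not the recursion reaches it.

\textbf{The number of snapshots.}
Let $x^*$ maximize $f_s$ on $D_0$, and set
\[
H=\max_{x\in D_0}\{f_s(x)-f_s(x^*)+\beta\,d_k(x,x^*)\}\ge0 .
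\]
Since $f_s(x^*)-f_s(b)\le2\zeta$, we have $\beta d_k(b,x^*)\le H+2\zeta$. The triangle inequality then gives $\hat H\le2H+4\zeta$.

Let $\bar x$ attain the maximum defining $H$, let $g\sim\GP(0,k)$ be independent of $f_s$, and let $M_0=\E\max_{D_0}g\in[0,M]$. Then
\[
\sqrt{1+\beta^2}\,M_0=\E\max_{D_0}(f_s+\beta g)\ge M_0+\E\big(f_s(\bar x)-f_s(x^*)+\beta(g(\bar x)-g(x^*))\big)_+ .
\]
Given $f_s$, we have $g(\bar x)-g(x^*)\ge d_k(\bar x,x^*)$ with probability greater than $1/8$. The last expectation is therefore at least $\E H/8$, and so $\E H\le4\beta^2M$.

By Markov's inequality, an interval of length $L$ is split with probability at most $1/T+16\beta^2M/y_L$. There are at most $2T/L$ such intervals. Summing over $L$, the expected number of snapshots is $\Otil(T/N+T\epsilon/y)$.

\textbf{The loss.}
For $t$ in an interval starting at $s$, write $f_t=af_s+\sqrt{1-a^2}\,g$ with $g\sim\GP(0,k)$ and $1-a^2\le\epsilon L\le1/2$. Except with probability $2/T$, we have $\zeta\le y$ and $|g(x)-g(x')|\le\lambda d_k(x,x')$ on $D_0$. Since $\lambda\sqrt{1-a^2}\le a\beta$, it then follows that
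\[
\max_{D_0}f_t-f_t(b)\le\hat H+2y .
\]
When $L=1$, the left side is at most $2y$. Each unsplit interval thus contributes at most $4Ly_L^2=256Ny^2$ to the squared regret on $D_0$. Because the loss is truncated, the exceptional events contribute $\Ord(\log T)$ in total, and discretization adds $\Ord(1)$.

Theorem \ref{thm:obs} now gives
\[
\E Q_T=\Otil\big(Ny^2(T/N+T\epsilon/y)\big)=\Otil\big(TN^{c-1}+T\epsilon N^{(1+c)/2}\big)=\Otil(TN^{c-1}),
\]
where the last step uses $\epsilon\le N^{-(3-c)/2}$. Substituting $N$ and using $\E R_T\le\sqrt{T\,\E Q_T}$ proves the corollary.

\section{Lower Bound (Theorem \ref{thm:hard})}

The notation in this section is independent of the previous ones. We encode the sum-check protocol of \cite{Lun92} in a prior, so that one Gaussian variable can be learned accurately and cheaply only if the protocol's initial claim is true.

\subsection{The Source Problem}

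Consider a CNF formula with $m$ variables and $m'$ clauses, with at most three literals per clause and at most three occurrences per variable. If the parity of its number of satisfying assignments can be decided in BPP, then $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{Val86}. The bound on occurrences is obtained by replacing each variable with copies joined in a cycle of implications, which preserves the number of solutions.

Let $G$ be the smallest power of two exceeding both $m+m'$ and a sufficiently large constant. Let $\mathbb{F}$ be the field of size $q=G^{30}=2^h$, so that $h\le G$. We identify $\mathbb{F}$ with $\{\pm1\}^h$ as a set. Represent clause $i$ by its multilinear indicator polynomial $P_i$, and let $P=\prod_iP_i$. This has degree at most three in each variable.

For challenges $\rho=(\rho_1,\dotsc,\rho_m)\in\mathbb{F}^m$, define the \emph{true claims} and \emph{true messages} by
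\begin{gather*}
v_j^*=\sum_{b\in\{0,1\}^{m-j}}P(\rho_1,\dotsc,\rho_j,b)\quad(0\le j\le m),\qquad
v_{m+i}^*=\prod_{i'>i}P_{i'}(\rho)\quad(1\le i\le m'),\\
g_j^*(X)=\sum_{b\in\{0,1\}^{m-j}}P(\rho_1,\dotsc,\rho_{j-1},X,b)\quad(1\le j\le m).
\end{gather*}
Then $v_0^*$ is the parity in question, $g_j^*(0)+g_j^*(1)=v_{j-1}^*$, $g_j^*(\rho_j)=v_j^*$, and $v_{m+m'}^*=1$. A \emph{message} is any of the $q^4$ polynomials of degree at most three.

\subsection{The Instance}

Every reward is an affine function of the following independent standard Gaussian variables:
\begin{itemize}
\item a variable $\theta_{j,v}$ for each \emph{node} $(j,v)$ with $0\le j\le m+m'$ and $v\in\mathbb{F}$, except that we set $\theta_{m+m',1}=0$;
\item for $1\le j\le m$, a \emph{key} $\kappa_j\in\mathbb{R}^h$, whose sign pattern is the challenge $\rho_j$;
\item for $1\le j\le m$ and each message $g$, a key $\kappa_{j,g}\in\mathbb{R}^h$ with sign pattern $a_{j,g}$, and \emph{pads} $\omega_{j,g,a}$ for $a\in\mathbb{F}$.
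\end{itemize}
We call $\omega_{j,g,a_{j,g}}$ the \emph{correct pad} of $(j,g)$. For each pair $(j,g)$, and for each pair $(i,v)$ with $1\le i\le m'$ and $v\in\mathbb{F}$, there is a \emph{link}, given respectively by
\[
\theta_{j-1,\,g(0)+g(1)}-\theta_{j,\,g(\rho_j)}+\omega_{j,g,a_{j,g}},\qquad
\theta_{m+i-1,\,vP_i(\rho)}-\theta_{m+i,\,v}.
\]
We regard a link as an edge directed from its first node to its second. There are at most $q^5$ links, and the variables appearing in each are determined by the signs of at most three keys.

In each round below, we list the available rewards and repeat one of them to fill a domain of size $2q^7+1$. To \emph{reveal} a key means to offer each of its coordinates as the only reward for $q^{200}$ rounds. Such rounds have zero regret.
\begin{enumerate}
\item For $j=1,\dotsc,m$ in turn: offer all coordinates of all the keys $\kappa_{j,g}$ for $K=hG^{13}$ rounds; then offer all the pads $\omega_{j,g,a}$ for $2q^6$ rounds; then reveal $\kappa_j$.
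\item Reveal all the keys $\kappa_{j,g}$.
\item For each link, let $\kappa$ be the concatenation of the keys that determine it. For a sign vector $s$, let $e(s)$ be the expression that the link would have if $\mathrm{sign}(\kappa)=s$. With $\delta=q^{-10}$, offer the rewards
\[
\frac{\langle s,\kappa\rangle+\delta e(s)}{4h},\qquad\text{one for each }s,
\]
for $q^6\delta^{-2}$ rounds. A choice is \emph{proper} if $s=\mathrm{sign}(\kappa)$.
\item For $q^{36}$ rounds, offer $q^{-18}(u\theta_{0,1}-u^2/2)$ for $u\in\mathcal{U}:=q^{-6}\mathbb{Z}\cap[-q,q]$.
\end{enumerate}
All variances are at most one, $|D|\le T\le q^{206}$, and the mean and covariance can be tabulated in time polynomial in $G$. In phase 4, the regret of choosing $u$ is
\begin{equation}
\tfrac12q^{-18}\big((u-\theta_{0,1})^2-\mathrm{dist}(\theta_{0,1},\mathcal{U})^2\big),\qquad\text{and}\quad\E\,\mathrm{dist}(\theta_{0,1},\mathcal{U})^2\le q^{-12}.\label{eq:pay}
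\end{equation}

\subsection{Odd Parity}

We show that $R_T^*(G)=\Ord(G^{-3}q^{13})$ when $v_0^*=1$.

A standard Gaussian observed in independent Gaussian noise of standard deviation $s$ has its sign misread with probability at most $s$. Thus all revealed signs are read correctly except with probability at most $q^{-94}$. The largest possible total regret, as a function of the Gaussian variables, has $L^2$ norm at most $q^{38}$. By Cauchy--Schwarz, we may assume that the signs are given exactly when they are revealed, at an additive cost of at most one.

In stage $j$ of phase 1, compute $g_j^*$ and sample each coordinate of its key $G^{13}$ times. This yields a guess of the correct pad that is wrong with probability at most $hG^{-6}\le G^{-5}$. Sample the guessed pad $q^6$ times, and each of the $q$ pads of $g_j^*$ a further $q^5$ times. The expected regret of phase 1 is at most $q^7$.

In phase 3, always choose properly. With $\bar e=\max_s|e(s)|$, the regret of a round is at most $(2h)^{-1}\sum_i(\delta\bar e-|\kappa^{(i)}|)_+$, where $\kappa^{(i)}$ are the coordinates of $\kappa$. Since $\bar e$ is independent of $\kappa$, this has expectation $\Ord(\delta^2\E\bar e^2)=\Ord(h\delta^2)$. The phase costs $\Ord(hq^{11})$ in total.

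The true claims form a path from $(0,1)$ to $(m+m',1)$. The sum of its links, minus their correct pads, equals $\theta_{0,1}$. We estimate each term separately.
\begin{itemize}
\item For a link, multiply the average of its phase 3 observations by $4h$, subtract the estimate of $\langle s,\kappa\rangle$ from the reveal rounds, and divide by $\delta$. The phase 3 noise contributes variance $16h^2Gq^{-6}$. The reveal noise contributes less than $q^{-80}$ in $L^2$, summed over the whole path.
\item For a correct pad, which is identified in phase 2, average its observations. The variance is at most $Gq^{-6}$ if the guess was right, and at most $Gq^{-5}$ otherwise.
\end{itemize}
The choices in phases 1 to 3 do not depend on the pad noise or the phase 3 noise, so these errors are uncorrelated. The mean squared error is therefore
\[
\Ord\big(G^4q^{-6}+G\cdot G^{-5}\cdot Gq^{-5}\big)=\Ord(G^{-3}q^{-5}).
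\]
In phase 4, choose the point of $\mathcal{U}$ nearest to the estimate. By \eqref{eq:pay}, the total regret is $\Ord(G^{-3}q^{13})$.

\subsection{Even Parity}

We show that every algorithm with $\sigma^2=1$ has $\E R_T=\Omega(G^{-1}q^{13})$ when $v_0^*=0$. Let $\mathcal{L}_j$ be the set of messages whose key is sampled in stage $j$ of phase 1, so that $|\mathcal{L}_j|\le K\le G^{14}$. Consider three events.
\begin{enumerate}
\item[(a)] For every $j$, distinct messages in $\mathcal{L}_j\cup\{g_j^*\}$ take distinct values at $\rho_j$. This set is independent of the uniform variable $\rho_j$, and two distinct messages agree at no more than three points. The failure probability is at most $3m(K+1)^2/q\le0.1$.
\item[(b)] Correct pads of messages outside the sets $\mathcal{L}_j$ are sampled at most $20Gq^5$ times in total. During phase 1, the key of such a message is independent of the history, so each sample of one of its pads is correct with conditional probability $1/q$. By Markov's inequality, the failure probability is at most $0.1$.
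\item[(c)] There are at most $\delta^{-2}$ improper choices. With probability at least $0.9$, all key coordinates have magnitude at least $q^{-5}$ and all variables have magnitude at most $q$. Each improper choice then has regret at least $q^{-5}/(4h)$. If (c) fails with probability above $0.2$, it follows that $\E R_T\ge q^{15}/(40h)$, and we are done.
\end{enumerate}
We may thus assume that the three events hold together with probability at least $1/2$, and we work on their intersection.

Form the directed graph consisting of all the links $(i,v)$ and the links $(j,g)$ with $g\in\mathcal{L}_j$. Let $\mathcal{V}$ be the set of nodes reachable from $(0,1)$. By (a), every node has at most one incoming edge, so no edge has exactly one endpoint in $\mathcal{V}$.

Every $(j,v)\in\mathcal{V}$ has $v\ne v_j^*$, by induction on $j$. This holds at $(0,1)$ by assumption. If $g(0)+g(1)\ne v_{j-1}^*$, then $g\ne g_j^*$, and (a) gives $g(\rho_j)\ne v_j^*$. If $vP_i(\rho)\ne v_{m+i-1}^*=v_{m+i}^*P_i(\rho)$, then $v\ne v_{m+i}^*$. In particular, $(m+m',1)\notin\mathcal{V}$.

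Define a vector $\chi$, indexed by the Gaussian variables, as follows. On the nodes, it is the indicator of $\mathcal{V}$. On each correct pad, it takes the value in $\{-1,0,1\}$ that makes the corresponding link vanish at $\chi$; this value is zero for $g\in\mathcal{L}_j$. It is zero everywhere else. Then every link vanishes at $\chi$.

Let $\phi_t$ be the coefficient vector of the reward chosen in round $t$. The final posterior covariance is $\mathbf{S}=(\mathbf{I}+\sum_t\phi_t\phi_t^\top)^{-1}$. Key samples and proper choices are orthogonal to $\chi$. Accounting for $\|\chi\|^2$, the pad samples, the improper choices and phase 4, in that order,
\[
\chi^\top\mathbf{S}^{-1}\chi\le q^5+20Gq^5+1+q^2\le30Gq^5 .
\]
The $(0,1)$ coordinate of $\chi$ is one. By Cauchy--Schwarz, the posterior variance of $\theta_{0,1}$ is at least $1/(30Gq^5)$. This is a deterministic inequality for the realized design, so the dependence of $\chi$ on the keys causes no difficulty.

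Every choice $u$ in phase 4 therefore has $\E(u-\theta_{0,1})^2\ge1/(60Gq^5)$, and \eqref{eq:pay} gives $\E R_T=\Omega(G^{-1}q^{13})$.

\subsection{Completing the Reduction}

Choose $c_0$ so that $T^{c_0}\le G$. An algorithm with the guarantee in Theorem \ref{thm:hard} has expected regret $\Ord(G^{-2}q^{13})$ when the parity is odd, and $\Omega(G^{-1}q^{13})$ when it is even. Its regret has a polynomially bounded second moment. Averaging over polynomially many simulations, with Gaussian variables generated to polynomially many bits, therefore determines the parity with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

\end{document}
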